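# Arbitrary dynamics in the fourth iterate of the deferred acceptance tâtonnement

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the deferred acceptance tâtonnement, every school in a nonatomic admissions market moves its cutoff to the value that would fill its seats at the other schools' current cutoffs. This article asks what the process can do when it fails to converge. I consider markets in which each school's demand is strictly decreasing in its own cutoff, so that the update is a well-defined map $T$. For every continuous self-map $f$ of a finite-dimensional cube, there is such a market in which $T^4$, restricted to an invariant set, is an exact copy of $f$. Students list at most three schools, and schools use one common test with priority for local students. Both numbers are best possible: none of $T$, $T^2$ and $T^3$ can contain a copy of the tent map, and if students list at most two schools, every trajectory approaches a periodic orbit. I also give a single market with rational parameters in which convergence from a given rational cutoff vector is undecidable. The constructed markets have multiple equilibria, as any nonconvergent example must.

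## 1 Introduction

A school that enrolls too many students can raise its admissions cutoff, and a school that enrolls too few can lower it. Working in the nonatomic model of Azevedo and Leshno (2016), Kapur (2021, §2.4) interprets the two deferred acceptance (DA) algorithms of Gale and Shapley (1962) as adjustments of this kind, started from the lowest and the highest cutoffs. He then lets the initial cutoffs be arbitrary and conjectures that the resulting *deferred acceptance tâtonnement* still converges. A two-school cycle refutes the conjecture (§3.1), but it leaves a larger question open. Is cycling the only way to fail? More generally, which dynamical systems can an admissions market reproduce?

One strand of the literature suggests that the behavior should be simple. The update preserves order, like the fixed-point operators of Adachi (2000) and Echenique and Oviedo (2004), so its trajectories are asymptotically trapped between equilibria (compare Milgrom and Roberts 1990). The closest work to this article is Westkamp (2025), who studies *moderate* adjustments, in which a school changes its cutoff rank by no more than its latest imbalance. He proves that total imbalance never increases and that the process converges when the stable matching is unique. Otherwise it may cycle, and the supremum and infimum of a cycle both clear the market. On the computational side, stable marriage is equivalent to evaluating comparator circuits, whose gates cannot copy a value (Mayr and Subramanian 1992; Cook, Filmus, and Lê 2014).

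A second strand shows that other models can do almost anything. Aggregate excess demand is essentially unrestricted in general exchange economies (Debreu 1974). Arbitrary flows occur within systems of competing species (Smale 1976). Replicator dynamics in matrix games can simulate Turing machines (Andrade, Frongillo, and Piliouras 2022). These constructions do not transfer directly to admissions markets, where schools are always gross substitutes, each student occupies at most one seat, and the DA update has no step size to tune.

I show that the DA tâtonnement nevertheless belongs to the second strand. Assume that each school's demand is strictly decreasing in its own cutoff. Then the $N$th iterate of the update can reproduce every continuous self-map of a cube, in a suitable market, if and only if $N\ge4$. Three schools per list are necessary and sufficient. The construction uses a student's second choice as a switch that decides whether she reaches her third. With the right timing, this lets one cutoff control an arbitrarily large flow of students without being disturbed by it.

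### 1.1 Organization

Section 2 defines the process and proves the two limits on its behavior (Theorems 1 and 2). Section 3 introduces a single-test market with neighborhood priority. It proves universality (Theorems 3 and 4), gives a numerical example, and shows that convergence is undecidable (Theorem 5).

## 2 Limits on the dynamics of admissions markets

### 2.1 Admissions markets

**Definition 1.** An *admissions market* consists of a finite set $C$ of schools, capacities $q_c>0$, and a finite measure $\eta$ of students. Each student $s$ has a ranked list of acceptable schools and a score $\theta_{sc}\in[0,2]$ at each school. The functions $F_c(\pi)=\eta(s:\theta_{sc}<\pi)$ are continuous, with $F_c(2)$ equal to the total mass. At cutoffs $p\in[0,2]^C$, school $c$ admits $s$ if $\theta_{sc}\ge p_c$, and $s$ attends the first school on her list that admits her. The *demand* $D_c(p)$ is the mass attending $c$. The market is *regular* if $D_c$ is always strictly decreasing in $p_c$.

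Kapur's unit mass and percentile scores differ from this by a change of units. Demand is continuous, $D_c$ is nondecreasing in the other schools' cutoffs $p_{-c}$, and $\sum_cD_c$ is nonincreasing in $p$. An *equilibrium* is a vector $p$ with $D_c(p)\le q_c$ for all $c$, with equality whenever $p_c>0$.

**Algorithm 1** (Kapur 2021, Algorithm 3). The *DA tâtonnement* is $p(t+1)=T(p(t))$, where
$$T_c(p)=\min\{\pi\in[0,2]:D_c(\pi,p_{-c})\le q_c\}.$$

In a regular market, $T_c(p)$ is the unique cutoff that fills school $c$, or zero if there is none. Hence $T$ is continuous and order preserving, and its fixed points are the equilibria. All markets below are regular.

### 2.2 The envelope of a trajectory

The following counting argument is the analogue of Westkamp's result on the extremes of a cycle.

**Lemma 1.** *Suppose $l\le u$ and $T(l)\le l'\le u'\le T(u)$. Then*
$$D_c(l'_c,l_{-c})\le D_c(u'_c,u_{-c})\quad\text{for all }c.\tag{1}$$
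*If $l'=l$ and $u'=u$, then $l$ and $u$ are equilibria and $D(l)=D(u)$.*

*Proof.* The left side of (1) is at most $q_c$. If $u'_c>0$, the right side is at least $q_c$. If $u'_c=0$, then $l'_c=0$, and (1) follows from $l\le u$.

In the special case, (1) reads $D(l)\le D(u)$. Total demand is nonincreasing, so $D(l)=D(u)\le q$, with equality to $q_c$ whenever $u_c>0$. ∎

For any trajectory, let $l(t)=\inf_{s\ge t}p(s)$ and $u(t)=\sup_{s\ge t}p(s)$, coordinatewise. Monotonicity gives
$$T(l(t))\le l(t+1)\le u(t+1)\le T(u(t)).\tag{2}$$
Taking limits and applying Lemma 1 shows that $\liminf p(t)$ and $\limsup p(t)$ are equilibria. In particular, the process converges whenever the equilibrium is unique.

### 2.3 Lists of length two

I use a theorem of Akcoglu and Krengel (1987): if a self-map of a compact subset of $\mathbb R^n$ is nonexpansive in the $\ell_1$ norm, then each of its orbits converges to a periodic orbit.

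**Theorem 1.** *In a regular market where every student lists at most two schools, every trajectory converges to a periodic orbit.*

*Proof.* Let $\underline p$ and $\bar p$ be the limits of $l(t)$ and $u(t)$. The mass of students assigned at $l(t)$ but unassigned at $u(t)$ is $\delta_t=\sum_c[D_c(l(t))-D_c(u(t))]$. By (1) and (2),
$$\delta_t\le\sum_c\big[F_c(l_c(t+1))-F_c(l_c(t))+F_c(u_c(t))-F_c(u_c(t+1))\big].$$
The right side telescopes, so $\sum_t\delta_t<\infty$.

Let $w_c$ be the mass of students who rank $c$ first, and let $R_c(\pi)$ be the mass of those among them with $\theta_{sc}<\pi$. Let $R_{ac}(\pi)$ be the mass with list $(a,c)$, $\theta_{sa}<\pi$ and $\theta_{sc}\ge\bar p_c$. Then
$$D_c(p_c(t+1),p_{-c}(t))=w_c-R_c(p_c(t+1))+\sum_aR_{ac}(p_a(t))+e_c(t).\tag{3}$$
The error $e_c(t)$ comes from students rejected by their first choice at $p(t)$ whose score at $c$ lies between $p_c(t+1)$ and $\bar p_c$. They are assigned at $l(t)$ and unassigned at $u(t)$, so $|e_c(t)|\le\delta_t$.

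The increments of $\sum_cR_{ac}$ are bounded by those of $R_a$. Thus $R_{ac}=h_{ac}\circ R_a$, where each $h_{ac}$ is nondecreasing and $\sum_ch_{ac}$ is 1-Lipschitz. Define $H_c(r)$ by clipping $w_c-q_c+\sum_ah_{ac}(r_a)$ to $[0,w_c]$. Then $H$ is an $\ell_1$-nonexpansive self-map of $\prod_c[0,w_c]$. By (3) and the definition of $T$, the vectors with coordinates $r_c(t)=R_c(p_c(t))$ satisfy
$$\|r(t+1)-H(r(t))\|_1\le|C|\delta_t.$$

The set of limit points of $r(t)$ is therefore compact and $H$-invariant, so it contains a periodic point $y$, say of period $L$. For all $t$ and $j$,
$$\|r(t+j)-H^j(y)\|_1\le\|r(t)-y\|_1+|C|\sum_{s\ge t}\delta_s.$$
The right side can be made arbitrarily small. Hence $r(t)$ converges along each residue class modulo $L$.

Finally, $R_c$ is strictly increasing on $[\underline p_c,\bar p_c]$. Indeed, $D_c(\cdot,\underline p_{-c})$ is strictly decreasing there, and the second-choice students lost over this interval have mass at most $\inf_t\delta_t=0$. All limit points of $p_c(t)$ lie in the interval, so $p(t)$ also converges along each residue class. ∎

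### 2.4 The first three iterates

Say that $T^N$ *contains* a map $f:X\to X$ if there is a continuous injection $P$ from $X$ to the cutoff vectors with $T^N\circ P=P\circ f$. The next theorem allows lists of any length.

**Theorem 2.** *Let $N\le3$. In a regular market, let $p^*(t)$ be an $N$-periodic trajectory and let $p(t)$, $t\in\mathbb Z$, be a two-sided trajectory. Suppose that $p(t)=p^*(t)$ for all large $t$, and that $p(t)-p^*(t)\to0$ as $t\to-\infty$. Then $p=p^*$. Consequently, $T^N$ does not contain the tent map $x\mapsto1-|2x-1|$ on $[0,1]$.*

*Proof.* Let $\underline p=\min_tp^*(t)$ and $\bar p=\max_tp^*(t)$. Residues are taken modulo $N$, and null sets of students are ignored.

*1. The trajectory stays in $[\underline p,\bar p]$.* Put $U(t)=\sup_{s\le t}p(s)$ and $V(t)=\inf_{s\le t}p(s)$. Then
$$T(U(t))\ge U(t+1)\ge U(t),\qquad T(V(t))\le V(t+1)\le V(t).$$
By Lemma 1, $U(t)$ and $V(t)$ are fixed points, so they do not depend on $t$. Letting $t\to-\infty$ identifies them as $\bar p$ and $\underline p$. In particular, $D(\underline p)=D(\bar p)$.

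Both trajectories satisfy
$$D_c(p_c(t+1),p_{-c}(t))=D_c(\bar p)=D_c(\underline p).\tag{4}$$
If $D_c(\bar p)=q_c$, this holds because some cutoff in $[\underline p_c,\bar p_c]$ fills the school. Otherwise $\underline p_c=\bar p_c=0$, and (4) follows from monotonicity in the other cutoffs.

*2. Two rules.* The same students are assigned at $\underline p$ and at $\bar p$. Give each of them a *chain* $(a_1,\dots,a_r,c)$, with $r\ge0$. Here $c$ is her school at $\bar p$, and $a_1,\dots,a_r$ are, in her order of preference, the better schools that admit her at $\underline p$. Throughout $[\underline p,\bar p]$ she attends the first member of her chain that admits her. Equation (4) gives two rules.

- **(H)** If $p_c(t+1)=\bar p_c$, then every student whose chain ends in $c$ is rejected at time $t$ by all its earlier members. Otherwise the left side of (4) would be less than $D_c(\bar p)$.
- **(L)** If $p_d(t+1)=\underline p_d$, then every student with $d$ in a noninitial position of her chain is admitted at time $t$ by an earlier member. Otherwise the left side of (4) for $d$ would exceed $D_d(\underline p)$.

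Regularity, applied to $D_a(\cdot,\underline p_{-a})$, gives a third fact.

- **(S)** Every nondegenerate subinterval of $[\underline p_a,\bar p_a]$ contains the scores at $a$ of a positive mass of students with $a_1=a$.

*3. Each school attains both extremes in every period.* Suppose $\underline p_a<\bar p_a$. By (S) and the finiteness of $C$, there is a school $\nu(a)$ such that students with chains from $a$ to $\nu(a)$ have positive mass at scores arbitrarily close to $\bar p_a$. By (H),
$$p_{\nu(a)}(t+1)=\bar p_{\nu(a)}\implies p_a(t)=\bar p_a.$$
If $\underline p_a=\bar p_a$, the same holds with $\nu(a)=a$.

Let $p=p^*$ from time $t_0$ on. For each $j$, school $\nu^j(a)$ is at its maximum at all times $t\ge t_0$ in some residue class. Hence $a$ is at its maximum at all times $t\ge t_0-j$ in some residue class. One class occurs for infinitely many $j$. So there is a residue $\pi_a$ such that $p_a(t)=\bar p_a$ for every $t\equiv\pi_a$.

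The same argument, using (L), scores close to $\underline p_a$, and the second member of the chain, gives a residue $\tau_a$ such that $p_a(t)=\underline p_a$ for every $t\equiv\tau_a$. These residues also work for $p^*$.

*4. Long chains transmit no influence.* Take a student with $r\ge2$, and shift time so that $\pi_c\equiv1$. By (H), every $a_i$ rejects her at times $\equiv0$. For $i\ge2$, school $a_i$ admits her at times $\equiv\tau_{a_i}$. By (L), an earlier member admits her at times $\equiv\tau_{a_i}-1$. Neither of these residues can be zero.

This is impossible for $N\le2$. For $N=3$ it forces $\tau_{a_i}\equiv2$, so $a_1$ admits her at times $\equiv1$ and $a_2$ admits her at times $\equiv2$. On both trajectories, therefore, she is counted in $D_d(p_d(t+1),p_{-d}(t))$ as follows:

- For $d=c$, exactly when $t\equiv0$.
- For $d=a_i$ with $i\ge2$, exactly when $t\equiv0$ and $\theta_{sd}\ge p_d(t+1)$. (For $t\equiv1$, school $a_1$ admits her. For $t\equiv2$, the new cutoff at $d$ rejects her.)
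- For $d=a_1$, exactly when $\theta_{sd}\ge p_d(t+1)$.

None of these conditions involves another school's cutoff.

*5. The trajectories cannot separate.* Let $\Delta_d(t)$ be the mass of students with $a_1=d$ whose score at $d$ lies between $p_d(t)$ and $p^*_d(t)$. Subtract the equations (4) for the two trajectories at school $d$. The effects of its own new cutoff all have the same sign and total at least $\Delta_d(t+1)$. By step 4, only students with chains $(a_1,d)$ whose admission to $a_1$ differs at time $t$ can offset them. Summing over $d$ gives
$$\sum_d\Delta_d(t+1)\le\sum_d\Delta_d(t).$$
The sum tends to zero as $t\to-\infty$, so it is always zero. By (S), $p=p^*$.

For the last claim, the tent map has the orbit $\dots,\frac18,\frac14,\frac12,1,0,0,\dots$. Its image under $P$, with the intermediate iterates of $T$ inserted, would contradict what has just been proved. ∎

## 3 Single-test model with neighborhood priority

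### 3.1 Model description

**Definition 2.** In a *neighborhood market*, students form finitely many groups. Each group has a common list, whose last entry is its *home*, and a continuous distribution function of test scores on $[0,1]$. A student's score is her test score plus one at home, and her test score elsewhere. Each school's capacity equals both the mass of students whose home it is and the mass who rank it first.

Since $D_c(0,p_{-c})\ge q_c\ge D_c(1,p_{-c})$, the update takes values in $[0,1]^C$, where every student is admitted at home.

To each school $c$ I attach a unit mass of students with list $(c)$ and uniform test scores, together with seats for them. They make demand strictly decreasing on $[1,2]$ and play no further role. In all the constructions, the other students who rank $c$ first have a strictly increasing pooled distribution function, so the markets are regular.

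For example, two equal groups with uniform scores and lists $(1,2)$ and $(2,1)$ give $T(p_1,p_2)=(p_2,p_1)$ on $[0,1]^2$. This is the cycle mentioned in the introduction. It also shows that regularity does not imply a unique equilibrium, contrary to Theorem 6 of Kapur (2021).

### 3.2 Relays and gates

Say that a group *leaves* its first choice and *enters* its home. Its *signal* is the fraction of its members who attend their home school. For a group with distribution function $G$, the signal is $G(p_a)$ if the list is $(a,c)$, and $G(\min\{p_a,p_b\})$ if the list is $(a,b,c)$.

A school's *mass* is the mass entering it, which equals the mass leaving it. Its *input* is the mass-weighted average of the entering signals. Test scores are uniform on $[0,1]$ unless stated otherwise. Write $\sigma(x)=\min\{1,\max\{0,x\}\}$.

A *relay* is a school that is in the middle of no list, and whose departing groups have two-school lists and uniform pooled scores. Its next cutoff equals its current input. The departing students may be divided into *slices* according to their scores. The slice on $[\alpha,\beta]$ has signal $\sigma((p_c-\alpha)/(\beta-\alpha))$.

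A *gate* is a pair of schools $(a,b)$. The groups leaving $a$ have lists $(a,b,\cdot)$ and a strictly increasing pooled distribution function $G$. No other list has $a$ or $b$ in the middle, and the groups leaving $b$ are as for a relay. With masses $M_a,M_b$ and inputs $A,B$, filling the two schools requires
$$G(p_a(t+1))=A(t),$$
$$M_b\,p_b(t+1)-M_a\big[G(p_a(t))-G(p_b(t+1))\big]^+=M_b\,B(t).\tag{5}$$
Thus $p_a(t+1)=A(t)$ if $A(t)\in\{0,1\}$ or $G$ is uniform. Moreover, whatever the masses,
$$p_a(t)\le B(t)\implies p_b(t+1)=B(t).\tag{6}$$

The minimum in a three-school signal is familiar from the comparator description of stable matching. Property (6) is what permits copying. If $p_a$ jumps from zero to one just as $p_b$ takes a value $v$, the groups leaving $a$ report functions of $v$ without changing it.

### 3.3 Simulating an averaging map

An *averaging map* is a map $\Phi:[0,1]^n\to[0,1]^n$ of the form
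$$\Phi_i(v)=\frac1n\sum_{j=1}^nG_{ij}(v_j),$$
where each $G_{ij}$ is an increasing homeomorphism of $[0,1]$.

**Theorem 3.** *For every averaging map $\Phi$ and every $N\ge4$, there is a regular neighborhood market with $O(Nn)$ schools and lists of length at most three in which*
$$T^N(v,p^\circ)=(\Phi(v),p^\circ)\quad\text{for all }v\in[0,1]^n.$$
*Here $v$ gives the cutoffs of $n$ designated schools, and $p^\circ$ is a fixed rational vector.*

*Proof.* I describe the market together with its trajectory. Write $[x_0,\dots,x_{\ell-1}]_s$ for the sequence equal to $x_i$ at times $mN+s+i$ and to zero at other times. In entries that depend on $v$, cycle $m$ uses the $m$th iterate of the initial vector under $\Phi$. A *pulse of length $\ell$* is a sequence $[1^\ell]_s$ with $\ell$ ones.

The first four parts below consume and return pulses that do not depend on $v$. The fifth part connects them.

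*1. Readers.* For each $j$, take a gate $(a_j,b_j)$ with both masses $1/n$. Feed $a_j$ the pulse $[1,1]_{-1}$. School $b_j$ receives $[v_j,1,1]_{-1}$ from part 2. Since $p_{a_j}=[1,1]_0$ never exceeds this input, (6) gives $p_{b_j}=[v_j,1,1]_0$.

For each $i$, include a group with list $(a_j,b_j,c_i)$, mass $1/n^2$ and distribution function $G_{ij}$. Its signal is $[G_{ij}(v_j),1]_0$.

*2. Adders.* Each $c_i$ is a relay of mass $2/n$. Half of this mass comes from the readers, and the other half carries the pulse $[1,1]_1$. Hence
$$p_{c_i}=\big[\tfrac12\Phi_i(v),\,1,\,\tfrac12\big]_1.$$
Its slice on $[\frac12,1]$ returns the pulse $[1]_2$. Its slice on $[0,\frac12]$ has signal $[\Phi_i(v),1,1]_1$. After $N-2$ relays, this signal enters $b_i$ as $[\Phi_i(v),1,1]_{N-1}$, which is the input required in the next cycle.

*3. Eraser.* Take a gate $(a',b')$ with both masses one. The groups leaving the $b_j$ all enter $a'$, so $p_{a'}=[\frac1n\sum_jv_j,1,1]_1$. Feed $b'$ the pulse $[1,1,1]_1$. By (6), $p_{b'}=[1,1,1]_2$.

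Because $N\ge4$, this cutoff vanishes at times $\equiv1$. The group leaving $a'$ therefore returns $[1,1]_2$, whatever $v$ is. The group leaving $b'$ returns $[1,1,1]_2$.

Call parts 1–3 the *core*. Listing masses by pulse length $1,2,3$, the core consumes $(0,2,1)$ and returns $(1,1,1)$.

*4. Stretcher.* For $\ell\in\{1,2\}$, an *$\ell$-stretcher* is a gate with both masses two and both inputs $[1^\ell]_{-1}$. Then $p_a=[1^\ell]_0$. Property (6) applies except at times $\equiv\ell-1$, when (5) gives the next cutoff $\frac12$. So $p_b=[1^\ell,\frac12]_0$.

The group leaving $a$ and the upper half-slice of $b$ return pulses of length $\ell$, with total mass three. The lower half-slice returns a pulse of length $\ell+1$, with mass one. Add one 1-stretcher to the core. The masses consumed and returned are now both $(m_1,m_2,m_3)=(4,2,1)$.

*5. Hub.* Add a relay $o$ of mass $M=m_1+m_2+m_3$. Delay each returned pulse of length $\ell$ through relays until it reads $[1^\ell]_{-1}$, and let it enter $o$. Then
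$$p_o=[1,\beta,\gamma]_0,\qquad\beta=\frac{m_2+m_3}{M},\quad\gamma=\frac{m_3}{M}.$$
The slices on $[\beta,1]$, $[\gamma,\beta]$ and $[0,\gamma]$ have masses $m_1,m_2,m_3$ and carry pulses of lengths $1,2,3$. Split each into groups with the same score distribution, and delay these through relays to supply all the pulses consumed above. Each connection needs at most $N$ relays.

Every school now has equal entering and departing mass, and the stated sequences satisfy all the update equations. At times $\equiv0$, only the cutoffs of $b_1,\dots,b_n$ depend on $v$. The others form $p^\circ$. ∎

### 3.4 A numerical example

Let $G$ be piecewise linear through the points
$$(0,0),\quad(\tfrac5{12},\tfrac1{12}),\quad(\tfrac12,\tfrac7{12}),\quad(\tfrac7{12},\tfrac34),\quad(1,1).$$
Take $n=2$, $G_{1j}=G$ and $G_{2j}(v)=1-G(1-v)$. Then $\Phi$ preserves the line $v_1+v_2=1$. On that line, for $v_1\in[\frac5{12},\frac7{12}]$,
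$$\Phi_1(v)=\tfrac7{12}-2\left|v_1-\tfrac12\right|.$$
With $N=4$, the cutoff of school $b_1$, observed every fourth year, follows a full tent map. This one market has an orbit of least period $4m$ for every $m\ge1$, and its topological entropy is at least $(\log2)/4$.

### 3.5 Simulating a continuous map

Call a map $\Psi$ between Euclidean spaces *additive* if $\Psi_i(z)=\sum_j\psi_{ij}(z_j)$, where each $\psi_{ij}$ is continuous and has bounded variation on bounded intervals. The next lemma uses the standard device of storing each variable together with its negative.

**Lemma 2.** *Let $\Psi:\mathbb R^m\to\mathbb R^m$ be additive, and let $\rho>0$. There are an averaging map $\Phi$ in dimension $n=2m$ and a rational $\varepsilon>0$ such that $E(z)=\frac12\mathbf 1+\varepsilon(z,-z)$ satisfies $\Phi\circ E=E\circ\Psi$ on $[-\rho,\rho]^m$. If $\rho$ is rational and the $\psi_{ij}$ are piecewise linear with rational parameters, the $G_{ij}$ can be chosen likewise.*

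*Proof.* On $[-\rho,\rho]$, write each function $\pm\psi_{ij}(s)$ as $\phi(s)+\tilde\phi(-s)$, with $\phi$ and $\tilde\phi$ continuous and nondecreasing. This is possible by the Jordan decomposition. Adding the identity to both functions makes them strictly increasing without changing the sum. Thus, with $y=(z,-z)$, the coordinates of $(\Psi(z),-\Psi(z))$ have the form $\sum_{j=1}^n\phi_{ij}(y_j)$, with every $\phi_{ij}$ strictly increasing.

Choose an integer $R>\rho$ such that all $|\phi_{ij}|<R/n$. Extend each $\phi_{ij}$ linearly on both sides so that $\phi_{ij}(\pm R)=\pm R/n$. Then take $\varepsilon=1/(2R)$ and
$$G_{ij}(v)=\tfrac12+\tfrac n{2R}\,\phi_{ij}\big(R(2v-1)\big).\qquad∎$$

Two classical results extend the simulation to all continuous maps.

- **Kolmogorov's theorem** (Kolmogorov 1957; Lorentz 1966, chap. 11). For each $k$ there are continuous increasing functions $\xi_{hj}$ such that every continuous $g:[0,1]^k\to\mathbb R$ equals $\sum_{h=0}^{2k}\chi_h\big(\sum_j\xi_{hj}(x_j)\big)$ for some continuous functions $\chi_h$.
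- **Bary's theorem** (Bary 1930). Every continuous function on a compact interval equals $\sum_{r=1}^3\alpha_r\circ\beta_r$ for some absolutely continuous functions $\alpha_r$ and $\beta_r$.

**Theorem 4.** *Let $f:[0,1]^k\to[0,1]^k$ be continuous, and let $N\ge4$. There is a regular neighborhood market with $O(Nk^2)$ schools and lists of length at most three in which $T^N$ contains $f$. The embedding satisfies $P_i(x)=\frac12+\varepsilon x_i$ for $i\le k$ and some $\varepsilon>0$.*

*Proof.* Apply Kolmogorov's theorem to each coordinate of the third iterate $f^3$, and apply Bary's theorem to each outer function. Extend all functions by constants outside their intervals. This factors $f^3$ on the cube as $\Lambda_3\circ\Lambda_2\circ\Lambda_1$, with additive maps
$$\mathbb R^k\xrightarrow{\Lambda_1}\mathbb R^{2k+1}\xrightarrow{\Lambda_2}\mathbb R^{3k(2k+1)}\xrightarrow{\Lambda_3}\mathbb R^k.$$
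Here $\Lambda_1$ forms the inner sums, $\Lambda_2$ applies the functions $\beta_r$, and $\Lambda_3$ applies the functions $\alpha_r$ and adds the results. Define
$$\Psi(x_0,x_1,x_2,y,w)=(x_1,\ x_2,\ \Lambda_3w,\ \Lambda_1x_2,\ \Lambda_2y),$$
$$J(x)=\big(x,\ f(x),\ f^2(x),\ \Lambda_1f(x),\ \Lambda_2\Lambda_1x\big).$$
Then $\Psi$ is additive in dimension $O(k^2)$, the map $J$ is a continuous injection, and $\Psi\circ J=J\circ f$.

Apply Lemma 2 on a cube containing the image of $J$, and then apply Theorem 3. The map $P(x)=(E(J(x)),p^\circ)$ has the required properties. ∎

Thus, after a change of units, the cutoffs of $k$ schools follow $f$ exactly when observed every $N$ years. Theorem 2 shows that the bound $N\ge4$ cannot be lowered. Theorem 1 shows that with shorter lists no iterate contains the tent map.

### 3.6 Undecidability of convergence

In the markets above, the hub oscillates even if the simulated system comes to rest. To make convergence itself depend on a computation, the computation must be able to shut the hub down.

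**Theorem 5.** *There is a fixed regular neighborhood market with lists of length at most three, piecewise uniform test scores and rational parameters that has the following property. From any Turing machine one can compute a rational initial cutoff vector whose trajectory converges to $0$ if the machine halts, and does not converge otherwise.*

*Proof.* Siegelmann and Sontag (1995) give a fixed system $u(t+1)=\sigma(Wu(t)+w)$, with rational $W$ and $w$ and with $\sigma$ applied coordinatewise, that simulates a universal Turing machine. From a computable rational initial state in the unit cube, a designated coordinate $u_*$ is always zero if the given machine does not halt, and equals one at some time if it does. Adjoin a coordinate with $u_h(0)=0$ and $u_h(t+1)=\sigma(u_h(t)+u_*(t))$. It is always zero in the first case and eventually always one in the second.

For the enlarged system, the map $\Psi(z)=W\sigma(z)+w$ is additive and bounded. Its orbit from $z(0)=u(0)$ satisfies $\sigma(z(t))=u(t)$. Apply Lemma 2 and build the market of Theorem 3 with $N=4$, making three additions before connecting the hub.

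- **A tripwire.** Let $j$ be the coordinate with $v_j=\frac12-\varepsilon z_h$. Add a group of mass eight with list $(a_j,b_j,\cdot)$ and scores uniform on $[\frac12-\varepsilon,\frac12]$, and increase the supply to $a_j$ by eight. Its signal is $[1-u_h,1]_0$. Connect it to the hub as if it were the pulse $[1,1]_0$.
- **Two trimmers.** For $\ell=2,3$, an *$\ell$-trimmer* is a gate with both masses one, fed from the hub's length-$\ell$ slice. The path to $b$ has exactly one more relay than the path to $a$. Then $B(t)=p_a(t)$, so (6) gives $p_b(t+1)=p_a(t)$. The groups leaving $a$ and $b$ return pulses of lengths $\ell-1$ and $\ell$, each along its own chain of relays.
- **Two stretchers,** one for $\ell=1$ and one for $\ell=2$.

The masses still balance:

| Part | Consumes | Returns |
|---|---|---|
| Core | (0, 2, 1) | (1, 1, 1) |
| Two 1-stretchers | (8, 0, 0) | (6, 2, 0) |
| 2-stretcher | (0, 4, 0) | (0, 3, 1) |
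| 2-trimmer | (0, 2, 0) | (1, 1, 0) |
| 3-trimmer | (0, 0, 2) | (0, 1, 1) |
| Tripwire | (0, 8, 0) | (0, 8, 0) |
| Total | (8, 16, 3) | (8, 16, 3) |

Let $\hat p(t)$ be the nominal sequence, in which the simulation runs and the tripwire is taken to return $[1,1]_0$. Then $\hat p_o=[1,\frac{19}{27},\frac3{27}]_0$. Start the process at $p(0)=\hat p(0)$. If the machine does not halt, $p(t)=\hat p(t)$ for all $t$, and the process does not converge.

Suppose the machine halts. The tripwire's true signal never exceeds its nominal one, so $T(\hat p(t))\le\hat p(t+1)$. By monotonicity, $p(t)\le\hat p(t)$. The first slot of the tripwire is therefore eventually zero, which removes $\frac8{27}$ from the hub's peak. Writing $\bar p=\limsup p(t)$ and $\zeta=\bar p_o$, we obtain
$$\zeta\le\tfrac{19}{27},\qquad p_o(t)=0\ \text{ for }t\equiv3\pmod4.$$

Suppose $\zeta>0$. By compactness, a subsequence of time shifts of $p$ converges to a two-sided trajectory $y(t)\le\bar p$ such that $y_o(0)=\zeta$ and $y_o$ vanishes on a residue class modulo four.

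Choose $\ell=3$ if $\zeta\le\frac3{27}$, and $\ell=2$ otherwise. The distribution function $K$ of the hub's length-$\ell$ slice satisfies $K(x)<K(\zeta)$ for $x<\zeta$. There is a fixed delay $L$ such that, on every two-sided trajectory, one output of the $\ell$-trimmer enters the hub at time $t-1$ with signal
$$\min\{K(y_o(t-L)),\,K(y_o(t-L-1))\}.\tag{7}$$

By §2.2, $\bar p$ is an equilibrium, so the hub's input at $\bar p$ is $\zeta$. Every signal at $y(t-1)$ is at most its value at $\bar p$. Hence $y_o(t)=\zeta$ forces every signal entering the hub to equal its value at $\bar p$. In particular, (7) equals $K(\zeta)$, so
$$y_o(t)=\zeta\implies y_o(t-L)=y_o(t-L-1)=\zeta.$$
Three applications give four consecutive times at which $y_o=\zeta$. This contradicts the vanishing of $y_o$ on a residue class. Thus $p_o(t)\to0$.

Finally, draw an arrow from each group's first choice to each other school on its list, and delete the arrows into the hub. The resulting graph is acyclic. Supply lines lead from the hub to the devices, return lines lead out of them, and the arrows within the core are $a_j\to b_j$ and
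$$a_j\to c_i\to\text{relays}\to b_i\to a'\to b'.$$
Suppose the cutoffs of all predecessors of a school $c\ne o$ tend to zero. Then the mass of students who seek a seat at $c$ without ranking it first tends to zero. So does the mass of first-choice students that $c$ rejects, and therefore so does $p_c(t)$. Induction along the graph gives $p(t)\to0$. ∎

## 4 Discussion

Cycles are only the simplest way in which the DA tâtonnement can fail to converge. Gross substitutability, a common test and very short lists leave the fourth iterate free to reproduce any continuous self-map of a cube. The proofs also explain the threshold. Each school spends one time slot at its highest cutoff and one at its lowest. With only three slots, the cutoffs of the schools ahead of a student's final fallback have no freedom to combine in their effect on it. A fourth slot supplies that freedom.

The constructions describe what is possible, and they say little about a typical market. They require multiple equilibria, which full support rules out (Azevedo and Leshno 2016). They also use specially chosen initial cutoffs, and I do not claim that the invariant sets attract nearby trajectories.

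### 4.1 Future directions

Theorem 4 uses $O(k^2)$ schools when $N=4$, while dimension alone requires only $k$. The true order is open, as is the smallest number of schools that permits positive entropy. It would also be useful to know how long chaotic behavior can persist when a small population with full support is added and convergence is restored.
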